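# Minimax Learning Rates for Localized SVMs under Inhomogeneous Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Localized support vector machines (SVMs) train a separate Gaussian SVM on each cell of a partition. For regression functions in $B^\alpha_{2,\infty}$ they are known to learn with rate $n^{-2\alpha/(2\alpha+d)+\xi}$ for every $\xi>0$, as global SVMs do. We prove this rate with $\xi=0$ on the much larger spaces $B^\alpha_{p,\infty}$, $p<2$, where validated global SVMs are slower by a power of $n$. For cells of equal radius we determine the worst-case risk for every radius, up to logarithmic factors. Such cells can reach the minimax rate if $p>2d/(\alpha+d)$ and cannot if $p<2d/(\alpha+d)$. If validation may also subdivide cells, the exact minimax rate is attained locally and adaptively for all $\alpha>0$ and $p>2d/(2\alpha+d)$.

## 1. Introduction

Let $D=((x_1,y_1),\dots,(x_n,y_n))$ be an i.i.d. sample from an unknown distribution $\mathrm P$ on $X\times[-M,M]$, where $X\subset\mathbb R^d$. A least squares SVM estimates the regression function $f^*(x)=\mathbb E(y|x)$ by

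$$f_{D,\lambda}=\arg\min_{f\in H}\ \lambda\|f\|_H^2+\frac1n\sum_{i=1}^n(y_i-f(x_i))^2,\tag{1}$$

where $H$ is a reproducing kernel Hilbert space (RKHS). A localized SVM cuts $X$ into cells of radius $r$ and solves (1) on each cell with a Gaussian kernel. Eberts and Steinwart (2015) proved that it learns with rate $n^{-2\alpha/(2\alpha+d)+\xi}$ on regions where $f^*\in B^\alpha_{2,\infty}$, provided that $\alpha\ge1$ and $r\gtrsim n^{-1/(2\alpha+d)}$. For polynomially larger radii, they showed that cellwise validation finds suitable parameters.

This result has been developed in several directions. Hamm and Steinwart (2021) replaced $n^\xi$ by $\ln^{d+1}n$ for Hölder functions, with data-dependent cells and an intrinsic dimension in place of $d$. Mücke (2019) treated general kernels. Lin and Reimherr (2025) obtained logarithm-free rates for global Gaussian methods under $L_2$-smoothness, using exponentially small $\lambda$. Szabó et al. (2023) proved adaptive Hölder rates for spatially distributed Gaussian processes and observed a gain from localization numerically. For classification, Blaschzyk and Steinwart (2022) derived improved rates from cellwise parameters.

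The regression results just listed measure smoothness in $L_p$ with $p\ge2$. A single kernel width then suffices for the optimal global rate (cf. Hamm and Steinwart, 2021, Remark 3.1). Functions whose roughness is concentrated on small sets are better described by $B^\alpha_{p,\infty}$ with $p<2$. Here linear estimators miss the minimax rate $n^{-2\alpha/(2\alpha+d)}$ (Donoho and Johnstone, 1998). Established remedies include wavelet thresholding, pointwise bandwidth selection (Lepski et al., 1997) and adaptive piecewise polynomials (Donoho, 1997; Akakpo, 2012). To our knowledge, it has remained open whether one validated kernel width per cell is also enough.

We answer this question. Throughout, $0<p\le2$ and

$$\delta:=d\Big(\frac1p-\frac12\Big),\qquad\sigma:=\alpha-\delta>0 .$$

For $\alpha\ge d/p$, Theorems 5 and 9 show that the worst-case risk of the localized SVM with radius $r$ is, up to logarithmic factors,

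$$\frac1{nr^d}+\Big(n^{-\sigma}\,r^{\,d\min\{\delta,\sigma\}}\Big)^{\frac2{2\sigma+d}} .\tag{2}$$

They give a corresponding formula for $\alpha<d/p$. By (2), a global SVM ($r=1$) exploits only the smoothness $\sigma$, while the best radius exploits $\min\{\alpha,2\sigma\}$. The upper bound has no logarithmic factor unless $\alpha=2\delta$. Theorem 8 shows that subdividing cells during validation gives the exact minimax rate whenever $\sigma>0$, without knowledge of $\alpha$ or $p$.

For example, let $d=1$ and let $f^*$ have a derivative of bounded variation, so that $\alpha=2$ and $p=1$. The theorem of Eberts and Steinwart gives $n^{-3/4+\xi}$, and no global SVM tuned over a polynomial grid beats the exponent $3/4$ on this class. We obtain $n^{-4/5}$.

Section 2 describes the method. Section 3 gives a general oracle inequality, and Section 4 gives estimates for local Gaussian RKHSs. Section 5 contains the rates and the lower bounds. The proofs are collected in Section 6.

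## 2. Description of the Localized SVMs

We write $\widehat g$ for $g$ clipped at $\pm M$, and $a\wedge b:=\min\{a,b\}$. The excess least squares risk on $T\subset X$ is

$$\mathcal E_T(g):=\int_T(g-f^*)^2\,d\mathrm P_X .$$

The RKHS of $G_\gamma(x,x')=\exp(-|x-x'|^2/\gamma^2)$ on $\mathbb R^d$ is denoted by $H_\gamma$. A cube $Q=z+[-\rho,\rho]^d$ has radius $\rho_Q:=\rho$, and we put $Q^*:=z+[-2\rho,2\rho]^d$.

**(A)** Let $n\ge4$ and $n^{-1/d}\le r\le1$. The sets $A_1,\dots,A_m$ form a fixed measurable partition of $X\subset[-1,1]^d$. There are points $z_j\in[-1,1]^d$ with mutual distances at least $r$ such that $A_j\subset Q_j:=z_j+[-r,r]^d$.

The Voronoi partition of a maximal $r$-separated subset of $X$ satisfies (A). So does the trivial partition with $r=1$. Comparing volumes gives $m\le C_dr^{-d}$.

Split $D$ into a training part of size $n_1=\lceil n/2\rceil$ and a validation part of size $n_2=n-n_1$. Define

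$$\lambda:=n^{-4},\qquad\omega_k:=\frac{\sqrt{\ln n}}{k}\,n^{1/k},\qquad\mathcal K_n:=\{1,2,4,\dots\}\cap[1,n^{1/d}] .$$

A *configuration* $\theta$ of the cell $A_j$ has two ingredients. The first is a subdivision of $Q_j$, obtained by repeatedly splitting cubes of radius larger than $n^{-1/d}$ into their $2^d$ dyadic children. Common faces are assigned by a fixed rule. The second is a *resolution* $k_Q\in\mathcal K_n$ for each leaf $Q$. On $A_Q:=A_j\cap Q$, let $f_\theta$ be the minimizer of

$$\lambda\|f\|^2_{H_{\gamma_Q}}+\frac1{n_1}\sum_{i\le n_1,\ x_i\in A_Q}(y_i-f(x_i))^2,\qquad\gamma_Q:=\rho_Q\,\omega_{k_Q}.$$

On each cell separately we select an admissible $\theta$ that minimizes

$$\sum_{i>n_1,\ x_i\in A_j}\big(y_i-\widehat f_\theta(x_i)\big)^2+32M^2w(\theta),\qquad w(\theta):=\sum_{\text{leaves }Q}\ln(8k_Q).\tag{3}$$

The selected functions $\widehat f_\theta$ together form the decision function $\widehat f_D$. We consider two versions.

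- The **TV-VP-SVM** (training validation Voronoi partition SVM) admits only the trivial subdivision. It chooses one of $O(\ln n)$ widths per cell.
- The **refined TV-VP-SVM** admits all configurations. There are $O(\ln n)$ generations of cubes, and (3) is minimized by bottom-up pruning.

The first version is the method of Eberts and Steinwart with two changes. Its parameter grid is different and contains widths larger than $r$, and (3) carries a small penalty. Omitting the penalty costs only an additive term $Cm\ln\ln n/n$, as noted after the proof of Theorem 4.

For local rates we fix $T\subset X$ and put $J_T:=\{j:A_j\cap T\ne\emptyset\}$ and $A_T:=\bigcup_{j\in J_T}A_j$. The set $A_T$ contains $T$ and lies in its $2\sqrt d\,r$-neighborhood. Neither method depends on $T$.

## 3. An Oracle Inequality for Clipped SVMs

Since we aim at exact rates, we measure capacity by an effective dimension. For a kernel $G$, let

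$$\mathcal N(G,\lambda):=\sup\ \operatorname{tr}\mathbf G(\mathbf G+i\lambda I)^{-1},$$

where the supremum is over all $i\ge1$ and all Gram matrices $\mathbf G$ of $i$ points.

**Theorem 1.** *Let $H$ be a separable RKHS on $X$ with bounded measurable kernel $G$. Let $n\ge2$, $\lambda>0$, $\tau\ge1$, $f_0\in H$ and $B\ge\max\{M,\|f_0\|_\infty\}$. With probability at least $1-e^{-\tau}$, the SVM (1) satisfies*

$$\mathcal E_X(\widehat f_{D,\lambda})\le C\Big(\lambda\|f_0\|_H^2+\mathcal E_X(f_0)+\frac{M^2\mathcal N(G,\lambda)+B^2\tau}{n}\Big),$$

*where $C$ is an absolute constant.*

This is an auxiliary result. A logarithm-free bound in expectation for clipped linear least squares is due to Mourtada et al. (2021). Our proof combines the martingale argument of Aden-Ali et al. (2023) with Gaussian PAC-Bayesian smoothing (Audibert and Catoni, 2011; Oliveira, 2016). The prior is built from half of the sample, as in Ambroladze et al. (2006).

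## 4. Capacity and Approximation Estimates for Local Gaussian RKHSs

The next two lemmas show that the width $\rho\,\omega_k$ costs about $k^d$ degrees of freedom and resolves details of size $\rho/k$. For small $k$ this uses the known fact that flat Gaussians behave like polynomials (Driscoll and Fornberg, 2002).

**Lemma 2.** *Let $Q$ have radius $\rho$, and let $k\ge1$. The restriction of $G_{\rho\omega_k}$ to $Q$ satisfies $\mathcal N(G_{\rho\omega_k},n^{-4})\le C_dk^d$.*

For $s\in\mathbb N$ we measure local smoothness by the $K$-functional

$$K_Q(f,h):=\inf_{g\in W_2^s(Q^*)}\Big(\|f-g\|_{L_2(Q^*)}+h^s\sum_{|\nu|=s}\|\partial^\nu g\|_{L_2(Q^*)}\Big).$$

It is nondecreasing in $h$ and at most $\|f\|_{L_2(Q^*)}$. Moreover, $K_Q(f,th)\le t^sK_Q(f,h)$ for $t\ge1$.

**Lemma 3.** *There are a constant $C$ and a power of two $k_0$, depending only on $d$ and $s$, with the following property. Let $Q$ have radius $\rho\le1$, let $k_0\le k\le n^{1/d}$, and let $f\in L_\infty(\mathbb R^d)$. Then some $u\in H_{\rho\omega_k}$ satisfies*

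$$\|u\|_{L_\infty(Q)}\le C\|f\|_\infty,\qquad\|u\|^2_{H_{\rho\omega_k}}\le Cn^3\|f\|_\infty^2,$$

$$\|f-u\|_{L_2(Q)}\le CK_Q(f,\rho/k)+C\|f\|_\infty/n .$$

## 5. Learning Rates for Least Squares Localized SVMs

### 5.1 A Cellwise Oracle Inequality

**(P)** For some $R\ge1$, the restriction of $\mathrm P_X$ to $A_T$ has a Lebesgue density bounded by $R$. On $A_T$, the function $f^*$ agrees almost surely with some $f:\mathbb R^d\to[-R,R]$.

No lower bound on the density is needed.

**Theorem 4.** *Assume (A) and (P), and consider either method. For each $j\in J_T$ fix an admissible configuration with all resolutions at least $k_0$. For $\tau\ge1$, with probability at least $1-e^{-\tau}$,*

$$\mathcal E_{A_T}(\widehat f_D)\le C\sum_Q\Big(K_Q(f,\rho_Q/k_Q)^2+\frac{k_Q^d}n\Big)+\frac{C\tau}n .$$

*The sum is over the leaves of these configurations, and $C$ depends only on $d,s,M,R$.*

To define Besov spaces, fix a real even Schwartz function $\varphi$. We require that its Fourier transform $\mathcal F\varphi(\xi)=\int\varphi(x)e^{-\mathrm i\xi\cdot x}dx$ equals $1$ for $|\xi|\le1/2$ and vanishes for $|\xi|\ge1$. Put

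$$\varphi_h:=h^{-d}\varphi(\cdot/h),\qquad f^{(0)}:=\varphi*f,\qquad f^{(i)}:=(\varphi_{2^{-i}}-\varphi_{2^{1-i}})*f\quad(i\ge1),$$

and $\|f\|_{B^\alpha_{p,\infty}}:=\sup_i2^{i\alpha}\|f^{(i)}\|_p$. From now on $s:=\lfloor\alpha\rfloor+1$. For $\alpha>\delta$, an equivalent quasi-norm is

$$\|f\|_p+\sup_{t\ne0}|t|^{-\alpha}\|\Delta_t^sf\|_p,\tag{4}$$

where $\Delta^s_t$ is the $s$-th difference (Triebel, 1983, Section 2.5.12).

**(B)** Assumption (P) holds with $\|f\|_{B^\alpha_{p,\infty}}\le R$, where $0<p\le2$ and $\alpha>\delta$.

The condition $\alpha>\delta$ is the same as $p>2d/(2\alpha+d)$. It describes exactly the spaces that embed compactly into $L_2$ on bounded sets. Under (B), constants may depend on $d,\alpha,p,M,R$, but not on $n,r,\tau,T$ or the partition.

### 5.2 Rates for Cells of Equal Radius

Let $\mu:=\max\{\sigma,\alpha p/2\}$ and define

$$\psi(h):=\min\Big\{\frac1{nh^d},\ \ h^{p(\alpha-2\delta)}\Big(\frac{r^d}n\Big)^{1-p/2},\ \ h^{2\mu}\Big\},$$

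$$\Phi_n(r):=\sup_{0<h\le r}\psi(h),\qquad\Psi_n(r):=\frac1{nr^d}+\Phi_n(r).$$

**Theorem 5.** *Assume (A), (B) and $\alpha\ne2\delta$. For $\tau\ge1$, the TV-VP-SVM satisfies*

$$\mathcal E_{A_T}(\widehat f_D)\le C\Big(\Psi_n(r)+\frac\tau n\Big)$$

*with probability at least $1-e^{-\tau}$. For $\alpha=2\delta$ the same holds with $\Psi_n(r)\ln n$ in place of $\Psi_n(r)$. Moreover, $\Psi_n(r)$ is at most the expression (2), and it is at least half of (2) if $\alpha\ge d/p$.*

The proof shows that cellwise validation imitates block thresholding (Hall et al., 1998), with the cells as blocks at every scale. Inserting the radius in (2) gives the following consequence.

**Corollary 6.** *Assume (A), (B), $p>2d/(\alpha+d)$ and $r=n^{-1/(2\alpha+d)}$. For $\tau\ge1$, with probability at least $1-e^{-\tau}$, the TV-VP-SVM satisfies*

$$\mathcal E_{A_T}(\widehat f_D)\le C\Big(n^{-\frac{2\alpha}{2\alpha+d}}+\frac\tau n\Big).\tag{5}$$

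*For $p=2$ this holds for every $r\ge n^{-1/(2\alpha+d)}$.*

The rate (5) is minimax optimal already for Hölder functions (Stone, 1982). The corollary covers, in particular, all spaces with $p\ge1$ and $\alpha>d/p$.

For $p=2$, Eberts and Steinwart measure smoothness with respect to $\mathrm P_X$ and need no density. We also obtain $\xi=0$ in that setting, for a range of radii that asymptotically contains the range of their validation theorem.

**Proposition 7.** *Assume (A), and let $\mathrm P_X$ be arbitrary. Suppose that $f^*$ has a version $f$ on $\mathbb R^d$ with $\|f\|_2\le R$, $\|f\|_\infty\le R$ and $\|\Delta^s_tf\|_{L_2(\mathrm P_X|_{A_T})}\le R|t|^\alpha$ for all $t\in\mathbb R^d$, where $\alpha>0$. If $r\ge n^{-1/(2\alpha+d)}\ln n$, then each method satisfies (5) with probability at least $1-e^{-\tau}$, for all $\tau\ge1$.*

### 5.3 Data-Dependent Refinement of the Cells

For $p<2$, the radius in Corollary 6 depends on $\alpha$, and small values of $p$ are excluded. Refinement removes both restrictions.

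**Theorem 8.** *Assume (A) and (B). For $\tau\ge1$, with probability at least $1-e^{-\tau}$, the refined TV-VP-SVM satisfies*

$$\mathcal E_{A_T}(\widehat f_D)\le C\Big(n^{-\frac{2\alpha}{2\alpha+d}}+\frac1{nr^d}+\frac\tau n\Big).$$

Take, for instance, $r=\max\{1/\ln n,\,n^{-1/d}\}$. The method then involves neither $\alpha$ nor $p$, and the middle term is negligible. For large $n$ it satisfies (5) on every set $T$ on a neighborhood of which the density and smoothness conditions hold. Different regions may have different $\alpha$ and $p$, and there is no upper limit on $\alpha$.

### 5.4 Lower Bounds

Let $X=[0,1]^d$ and $M=1$. Let $\mathcal P$ be the set of distributions with uniform marginal that satisfy (B) with $T=X$. A *linear smoother* is a function $x\mapsto\sum_iv_i(x)y_i$ whose weights may depend on all inputs but not on the labels. Every least squares SVM with fixed kernel and parameters is a linear smoother.

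**Theorem 9.** *Fix $b,c_0>0$. Assume (A), and suppose that each cell contains a cube of side $c_0r$. There are $c,C,n_0>0$, depending only on $d,\alpha,p,R,b,c_0$, such that the following holds for all $n\ge n_0$ and all estimators $g_D$.*

*(i) Suppose that on each cell $g_D$ is the clipped version of one of at most $n^b$ linear smoothers, selected from the data in an arbitrary way. Then*

$$\sup_{\mathrm P\in\mathcal P}\mathbb E\,\mathcal E_X(g_D)\ge c\,(\ln n)^{-C}\,\Phi_n(r).$$

*(ii) Suppose that on each cell $g_D$ depends only on the samples in that cell and their indices. Then $\sup_{\mathrm P\in\mathcal P}\mathbb E\,\mathcal E_X(g_D)\ge c/(nr^d)$.*

Voronoi cells of $r$-separated centers in $X$ satisfy the cube condition with $c_0=1/(3\sqrt d)$. Both parts apply to the TV-VP-SVM, so Theorem 5 is sharp up to logarithmic factors for all $\alpha$, $p$ and $r$. They also apply to any other kernels and any other grids of polynomial size.

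**Corollary 10.** *Let $p<2$, and let $g_D$ satisfy both hypotheses of Theorem 9. Suppose that $r\ge n^{-1/(2\alpha+d)+\epsilon}$ for a fixed $\epsilon>0$, or that $p<2d/(\alpha+d)$ and $r$ is arbitrary. Then there is $\epsilon'>0$, independent of $r$, such that the worst-case risk is at least $n^{-2\alpha/(2\alpha+d)+\epsilon'}$ for large $n$.*

## 6. Proofs

We write $\ell:=\ln n$. Let $\xi_i\in[0,1]$ be adapted to a filtration, with conditional means $\bar\xi_i$ given the past. Since $e^u\le1+2u$ and $e^{-u}\le1-u/2$ on $[0,1]$,

$$\mathbb E\exp\sum_i(\xi_i-2\bar\xi_i)\le1,\qquad\mathbb E\exp\sum_i(\bar\xi_i/2-\xi_i)\le1.\tag{6}$$

In particular, each of the two sums is at most $\tau$ with probability at least $1-e^{-\tau}$.

### 6.1 Proofs of Section 3

After rescaling the kernel we may assume $\lambda=1$ in this subsection. Put $\mathcal N:=\mathcal N(G,1)$ and $\|g\|_*^2:=n\|g\|_H^2+\sum_{i\le n}g(x_i)^2$.

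**Lemma 11.** *With probability at least $1-4e^{-\tau}$, all $g\in H$ satisfy*

$$n\int(g^2\wedge1)\,d\mathrm P_X\le C(\|g\|_*^2+\mathcal N+\tau).$$

*Proof.* Write $G_x:=G(x,\cdot)$ and define

$$V_i:=nI+\sum_{a\le i}G_{x_a}\otimes G_{x_a},\qquad\beta_i(x):=\langle G_x,V_i^{-1}G_x\rangle,\qquad U_i:=\int(\beta_i\wedge1)\,d\mathrm P_X .$$

Let $t=\lfloor n/2\rfloor$ and $t_0=\lfloor t/2\rfloor$. Then $t-t_0\ge n/6$ and $\sum_{t_0<i\le t}1/i\le1$.

*Step 1: leverages.* The Sherman–Morrison formula gives

$$\beta_i(x_i)=\frac{\beta_{i-1}(x_i)}{1+\beta_{i-1}(x_i)}\ge\frac{\beta_{i-1}(x_i)\wedge1}2 .$$

Let $\mathcal G_i$ be generated by the unordered sample $x_1,\dots,x_i$ and by $x_{i+1},\dots,x_t$. Then $\beta_i(x_i)\in[0,1]$ is $\mathcal G_{i-1}$-measurable. By exchangeability,

$$\mathbb E(\beta_i(x_i)\,|\,\mathcal G_i)=\frac1i\sum_{a\le i}\beta_i(x_a)\le\frac{\mathcal N}i .$$

Applying (6) in reverse time gives $\sum_{t_0<i\le t}\beta_i(x_i)\le2\mathcal N+\tau$. Applying it in forward time to $\beta_{i-1}(x_i)\wedge1$ then gives $\frac12\sum_{t_0<i\le t}U_{i-1}\le4\mathcal N+3\tau$. As $U_i$ is nonincreasing, $nU_t\le12(4\mathcal N+3\tau)$. After a third application we have, with total probability at least $1-3e^{-\tau}$,

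$$\sum_{i>t}(\beta_t(x_i)\wedge1)\le2nU_t+\tau\le C(\mathcal N+\tau).\tag{7}$$

*Step 2: smoothing.* Condition on $x_1,\dots,x_t$. Let $(e_a)$ be an orthonormal basis of $H$ for the inner product $\langle V_t\cdot,\cdot\rangle$. For finite $q\le\dim H$ and $v\in\mathbb R^q$, put $g_v:=\sum_av_ae_a$ and

$$F(v):=\frac{n-t}2\int(g_v^2\wedge1)\,d\mathrm P_X-\sum_{i>t}(g_v(x_i)^2\wedge1).$$

Let $\zeta$ be standard normal in $\mathbb R^q$. By (6), Fubini's theorem and Markov's inequality, $\mathbb E_\zeta e^{F(\zeta)}\le e^\tau$ with probability at least $1-e^{-\tau}$. On this event the Donsker–Varadhan inequality gives

$$\mathbb E_\zeta F(v+\zeta)\le|v|^2/2+\tau\qquad\text{for all }v.$$

The variable $g_\zeta(x)$ is symmetric with variance at most $\beta_t(x)$. Hence

$$\tfrac12(g_v(x)^2\wedge1)\le\mathbb E_\zeta(g_{v+\zeta}(x)^2\wedge1)\le g_v(x)^2+(\beta_t(x)\wedge1).$$

Since $|v|^2=n\|g_v\|_H^2+\sum_{i\le t}g_v(x_i)^2$, all $g=g_v$ satisfy

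$$\frac n8\int(g^2\wedge1)\,d\mathrm P_X\le\|g\|_*^2+\sum_{i>t}(\beta_t(x_i)\wedge1)+\tau .$$

The events on which this inequality holds for all $v\in\mathbb R^q$ decrease in $q$. Their intersection therefore has probability at least $1-e^{-\tau}$. On it the inequality extends to $H$ by continuity. Now use (7). ∎

*Proof of Theorem 1.* The map $g\mapsto(\sqrt n\,g,(g(x_i))_i)$ embeds $(H,\|\cdot\|_*)$ isometrically into $H\oplus\mathbb R^n$. The SVM solution corresponds to the orthogonal projection of $(0,(y_i)_i)$ onto the image. With $\varepsilon_i:=y_i-f^*(x_i)$ and $\mathbf S:=\mathbf G(\mathbf G+nI)^{-1}$, it follows that

$$\|f_{D,\lambda}-f_0\|_*^2\le2n\|f_0\|_H^2+2\sum_i(f_0-f^*)^2(x_i)+2\varepsilon^\top\mathbf S\varepsilon .$$

By (6), the sum over $i$ is at most $2n\mathcal E_X(f_0)+4B^2\tau$ with probability at least $1-e^{-\tau}$.

For the last term we argue as in Hsu et al. (2012). Condition on the inputs, and let $\zeta$ be standard normal in $\mathbb R^n$. Hoeffding's lemma and $0\preceq\mathbf S\preceq I$ give

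$$\mathbb Ee^{\varepsilon^\top\mathbf S\varepsilon/(4M^2)}=\mathbb Ee^{\zeta^\top\mathbf S^{1/2}\varepsilon/(\sqrt2M)}\le\mathbb Ee^{\zeta^\top\mathbf S\zeta/4}=\det(I-\mathbf S/2)^{-1/2}\le e^{\mathcal N/2}.$$

Thus $\varepsilon^\top\mathbf S\varepsilon\le M^2(2\mathcal N+4\tau)$ with probability at least $1-e^{-\tau}$.

Finally, $|\widehat f_{D,\lambda}-f^*|\le(|f_{D,\lambda}-f_0|\wedge2M)+|f_0-f^*|$. Apply Lemma 11 to $(f_{D,\lambda}-f_0)/(2M)$, and replace $\tau$ by $\tau+\ln6$. ∎

### 6.2 Proofs of the Gaussian Estimates of Section 4

*Proof of Lemma 2.* By translation and scaling, let $Q=[-1,1]^d$. Let $\xi\sim N(0,2\omega_k^{-2}I)$. Then $x\mapsto e^{\mathrm i\xi\cdot x}$ is a feature map of $G_{\omega_k}$ into complex $L_2$, regarded as a real Hilbert space.

Put $\Omega:=4kn^{-1/k}$ and $N:=\lceil4edk\rceil$. The event $|\xi|_\infty>\Omega$ has probability at most $2d\exp(-\Omega^2\omega_k^2/4)=2dn^{-4}$. Off this event, the Taylor polynomial of $e^{\mathrm i\xi\cdot x}$ of degree less than $N$ has error at most

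$$(ed\Omega/N)^N\le n^{-N/k}\le n^{-2},\qquad x\in Q.$$

Hence every feature has squared distance at most $(2d+1)n^{-4}$ from the real span of the functions $\mathbf 1_{\{|\xi|_\infty\le\Omega\}}(\mathrm i\xi)^\nu$, $|\nu|<N$.

A Gram matrix of $i$ points is therefore a sum of two positive semidefinite matrices. One has rank at most $N^d$, and the other has trace at most $i(2d+1)n^{-4}$. By Weyl's inequality, this trace bounds the sum of all eigenvalues after the first $N^d$. Thus $\mathcal N\le N^d+2d+1$. ∎

We need two descriptions of $H_\omega$. First, the functions $x^\nu e^{-|x|^2/\omega^2}$ are orthogonal, with squared norms $\nu!\,(\omega^2/2)^{|\nu|}$ (Steinwart and Christmann, 2008, Section 4.4). Second, by Wendland (2005, Theorem 10.12),

$$\|v\|_{H_\omega}^2=c_d\,\omega^{-d}\int|\mathcal Fv(\xi)|^2e^{\omega^2|\xi|^2/4}\,d\xi .\tag{8}$$

For $k\ge\ell$ we have $1\le k\omega_k\le e\sqrt\ell$. Since $e^2/4<2$, it follows that

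$$\|v\|^2_{H_{\rho\omega_k}}\le C(k/\rho)^dn^2\|v\|_2^2\qquad\text{if }k\ge\ell\text{ and }\operatorname{supp}\mathcal Fv\subset\{|\xi|\le k/\rho\}.\tag{9}$$

*Proof of Lemma 3.* Dilation by $\rho$ preserves the RKHS norm. It multiplies both the $L_2$-error and the $K$-functional by $\rho^{d/2}\le1$. So let $Q=[-1,1]^d$ and $\|f\|_\infty=1$, and write $K(h):=K_Q(f,h)$. We may assume that $n$ is large, since otherwise $u=0$ works.

*Step 1: polynomials.* Let $c_*:=1/(3+\ln(5d\cdot36^d))$. Let $k\in[1,\ell]$ be real, put $\omega:=\omega_k$, and let $P$ be a polynomial of degree $q\le c_*k$ with $|P|\le1$ on $Q$. We construct $u$ with

$$\|P-u\|_{L_\infty(Q)}\le1/n,\qquad\|u\|_{H_\omega}^2\le Ck^dn.\tag{10}$$

With $N:=\lceil3dk\rceil$ and $y:=|x|^2/\omega^2$, put $u:=P\,\Xi$, where

$$\Xi(x):=e^{-y}\sum_{t<N}\frac{y^t}{t!}=e^{-y}\sum_{|\kappa|<N}\frac{x^{2\kappa}}{\omega^{2|\kappa|}\kappa!}.$$

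On $Q$ we have $y\le dkn^{-2/k}$. Thus $0\le1-\Xi\le y^N/N!\le(ey/N)^N\le1/n$, which is the first bound.

Now let $|\nu|\le q$. We have $(\nu+2\kappa)!\le4^{|\kappa|}(\kappa!)^2(q+2N)^{|\nu|}$ and $q+2N\le10dk$. Also $k\omega^2=(\ell/k)e^{2\ell/k}\le e^{3\ell/k}$. By orthogonality,

$$\|x^\nu\Xi\|_{H_\omega}^2=\Big(\frac{\omega^2}2\Big)^{|\nu|}\sum_{|\kappa|<N}\frac{(\nu+2\kappa)!}{4^{|\kappa|}(\kappa!)^2}\le N^d\big(5de^{3\ell/k}\big)^q .$$

Bernstein's growth inequality for polynomials, applied in each variable, gives $|P|\le3^{dq}$ on the complex unit polydisc. By Cauchy's estimate, the absolute values of the coefficients of $P$ sum to at most $(q+1)^d3^{dq}\le6^{dq}$. Therefore

$$\|u\|^2_{H_\omega}\le N^d\big(5d\cdot36^de^{3\ell/k}\big)^q\le N^de^{q\ell/(c_*k)}\le N^dn.$$

*Step 2: localization.* Let $\Pi$ be the $L_2(Q^*)$-projection onto polynomials of degree less than $s$. Let $\chi$ be a smooth cutoff, supported in the interior of $Q^*$ and equal to $1$ on $Q$. Put $P_0:=\Pi f$ and $F:=\chi(f-P_0)$. Both are bounded by $C$ on $Q^*$, and $f=P_0+F$ on $Q$.

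The map $g\mapsto\chi(g-\Pi g)$ is bounded in $L_2$. By Poincaré's inequality,

$$\|\chi(g-\Pi g)\|_{W_2^s(\mathbb R^d)}\le C\sum_{|\nu|=s}\|\partial^\nu g\|_{L_2(Q^*)}.$$

For $\Omega\ge1$, let $v_\Omega:=\varphi_{1/\Omega}*F$. Splitting $f=(f-g)+g$ and using Plancherel's theorem, we get

$$\|v_\Omega\|_\infty\le C,\qquad\|v_\Omega\|_2\le CK(1)\le C,\qquad\|F-v_\Omega\|_2\le CK(1/\Omega).\tag{11}$$

*Step 3: the case $k\ge\ell$.* For large $n$ we have $s\le c_*\ell$. Step 1 with resolution $\ell$ then gives $u_0$ within $C/n$ of $P_0$ on $Q$. Since $\omega_k\le\omega_\ell\le(ek/\ell)\omega_k$, formula (8) gives

$$\|u_0\|_{H_{\omega_k}}^2\le(\omega_\ell/\omega_k)^d\|u_0\|^2_{H_{\omega_\ell}}\le Ck^dn.$$

By (9), (11) and $k^d\le n$, the function $u:=u_0+v_k$ has the required properties.

*Step 4: the case $k_0\le k<\ell$.* Choose $k_0$ so that $q:=\lfloor c_*k\rfloor\ge\max\{s,e^2\sqrt d\}$ for all $k\ge k_0$. Put $\Omega:=q/(e^2\sqrt d)$, which is of order $k$. Let $P_1$ be the Taylor polynomial of $v_\Omega$ at $0$ of degree less than $q$. Fourier inversion, the Cauchy–Schwarz inequality and (11) give

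$$\|v_\Omega-P_1\|_{L_\infty(Q)}\le C\Omega^{d/2}\frac{(\Omega\sqrt d)^q}{q!}\|v_\Omega\|_2\le C\Omega^{d/2}e^{-q}k^sK(1/k)\le CK(1/k).$$

So $P:=P_0+P_1$ is bounded by $C$ on $Q$, and $\|f-P\|_{L_2(Q)}\le CK(1/k)$. It remains to apply (10) to a multiple of $P$. ∎

### 6.3 Proofs of the Upper Bounds

*Proof of Theorem 4.* We first treat validation, by the usual weighted hold-out argument (cf. Massart, 2007). Let $Z_t$ be the sum of $e^{-w(\theta)}$ over all configurations of one cell of depth at most $t$, ignoring the restriction on radii. Then $Z_0\le1/4$ and $Z_{t+1}\le1/4+Z_t^{2^d}$. By induction, $Z_t\le1/2$.

From now on $\theta$ denotes a tuple of configurations indexed by $J_T$, with the weights added. Then $\sum_\theta e^{-w(\theta)}\le1$. The selected tuple $\tilde\theta$ minimizes the sum of the criteria (3).

Condition on the training data. Put $\mathcal E_\theta:=\mathcal E_{A_T}(\widehat f_\theta)$ and

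$$\Lambda_\theta(x,y):=\mathbf 1_{A_T}(x)\big((y-\widehat f_\theta(x))^2-(y-f^*(x))^2\big).$$

Then $|\Lambda_\theta|\le4M^2$, $\mathbb E\Lambda_\theta=\mathcal E_\theta$ and $\mathbb E\Lambda_\theta^2\le16M^2\mathcal E_\theta$. With $\eta:=1/(32M^2)$, the inequality $e^u\le1+u+u^2$ for $|u|\le1$ yields

$$\mathbb Ee^{-\eta\Lambda_\theta}\le e^{-\eta\mathcal E_\theta/2},\qquad\mathbb Ee^{\eta\Lambda_\theta}\le e^{3\eta\mathcal E_\theta/2}.$$

Use the first bound with a weighted union bound over all tuples. Use the second for the tuple $\theta$ fixed in the theorem. With probability at least $1-2e^{-\tau}$,

$$\frac{n_2}2\mathcal E_{\tilde\theta}\le\sum_{i>n_1}\Lambda_{\tilde\theta}(x_i,y_i)+\frac{w(\tilde\theta)+\tau}\eta\le\sum_{i>n_1}\Lambda_\theta(x_i,y_i)+\frac{w(\theta)+\tau}\eta\le\frac{3n_2}2\mathcal E_\theta+\frac{w(\theta)+2\tau}\eta .$$

We now treat training. Extended by zero, $f_\theta$ is the SVM for the labels $\mathbf 1_{A_T}(x_i)y_i$ and the kernel

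$$\sum_Q\mathbf 1_{A_Q}(x)\mathbf 1_{A_Q}(x')G_{\gamma_Q}(x,x').$$

This direct sum description is due to Eberts and Steinwart. The Gram matrices are block diagonal, so Lemma 2 bounds the effective dimension by $C\sum_Qk_Q^d$. Also $w(\theta)\le C\sum_Qk_Q^d$.

Let $u_Q\in H_{\gamma_Q}$ be fixed functions, each bounded on $A_Q$ by $B\ge M$. Apply Theorem 1 with $f_0=\sum_Q\mathbf 1_{A_Q}u_Q$, and shift $\tau$ by $\ln3$. With probability at least $1-e^{-\tau}$,

$$\mathcal E_{A_T}(\widehat f_D)\le C\sum_Q\Big(n^{-4}\|u_Q\|^2_{H_{\gamma_Q}}+\mathcal E_{A_Q}(u_Q)+\frac{M^2k_Q^d}n\Big)+\frac{CB^2\tau}n .\tag{12}$$

This inequality does not use (P). Under (P) we have $\mathcal E_{A_Q}(u_Q)\le R\|f-u_Q\|^2_{L_2(Q)}$, and Lemma 3 finishes the proof. ∎

For the TV-VP-SVM, the same proof works with the constant weight $\ln(4|\mathcal K_n|)$ per cell. This amounts to unpenalized validation and adds $C|J_T|\ln\ln n/n$ to the bound.

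The next lemma shows that, at each scale, only few cells can be rough.

**Lemma 12.** *Assume (A) and (B). Let $Q$ range over the descendants of $Q_1,\dots,Q_m$ of one generation, of radius $\rho=2^{-t}r$ with $t\ge0$. For $0<h\le\rho$,*

$$\sum_QK_Q(f,h)^p\le Ch^{\sigma p},\qquad\sum_QK_Q(f,h)^2\le Ch^{2\mu}.$$

*Proof.* Let $u\in L_p$ have spectrum in $\{|\xi|\le1/a\}$. The inequalities of Bernstein and Plancherel–Pólya (Triebel, 1983, Sections 1.3 and 1.4.1) state that

$$\|\partial^\nu u\|_p\le Ca^{-|\nu|}\|u\|_p,\qquad\Big\|\sup_{|z|_\infty\le a}|u(\cdot+z)|\Big\|_p\le C\|u\|_p .$$

Suppose $a\le\rho$, and tile $\mathbb R^d$ by cubes $I$ of side $a$. By the separation in (A), each $I$ meets at most $C_d$ of the cubes $Q^*$. Since $p\le2$,

$$\sum_Q\|u\|^p_{L_2(Q^*)}\le C\sum_I\|u\|_{L_2(I)}^p\le Ca^{dp/2}\sum_I\sup_I|u|^p\le Ca^{-\delta p}\|u\|_p^p .\tag{13}$$

Moreover,

$$\|f^{(i)}\|_2^2\le\|f^{(i)}\|_\infty^{2-p}\|f^{(i)}\|_p^p\le C2^{-i\alpha p},\tag{14}$$

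so $f=\sum_if^{(i)}$ in $L_2$. Choosing $g=\sum_{2^i\le1/h}f^{(i)}$ gives

$$K_Q(f,h)\le\sum_{2^i>1/h}\|f^{(i)}\|_{L_2(Q^*)}+\sum_{2^i\le1/h}h^s\sum_{|\nu|=s}\|\partial^\nu f^{(i)}\|_{L_2(Q^*)} .$$

Take $\ell_p$-quasi-norms over $Q$. By (13) with $a=2^{-i}$, the $i$-th term of the first sum contributes at most $C2^{-i\sigma}$. By (13) with $a=h$ and Bernstein's inequality, the $i$-th term of the second contributes at most $Ch^{s-\delta}2^{i(s-\alpha)}$. The power $p\wedge1$ of the quasi-norm is subadditive, and both series are geometric. The total is therefore at most $Ch^\sigma$, which is the first claim.

The $\ell_2$-norm is then at most $Ch^\sigma$ as well. By bounded overlap, (14) and Plancherel's theorem, the same terms have $\ell_2$-norms at most $C2^{-i\alpha p/2}$ and $Ch^s2^{i(s-\alpha p/2)}$. These sum to at most $Ch^{\alpha p/2}$. The two bounds together give the second claim. ∎

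In the next three proofs we may assume that $n$ is large, because $\mathcal E_{A_T}(\widehat f_D)\le4M^2$. In particular, $k_0\in\mathcal K_n$.

*Proof of Theorem 5.* Put $a_{j,k}:=K_{Q_j}(f,r/k)^2\le C$. Let $k_j$ be the smallest $k\in\mathcal K_n$ with $k\ge k_0$ and $a_{j,k}\le k^d/n$. If there is none, let $k_j:=\max\mathcal K_n$, so that $k_j^d/n\ge2^{-d}$. In both cases $a_{j,k_j}\le Ck_j^d/n$.

If $k_j>k_0$, then $k=k_j/2$ satisfies $k^d/n=a_{j,k}\wedge(k^d/n)$. Theorem 4 therefore bounds the risk by a multiple of

$$\frac{m+\tau}n+\sum_{k\in\mathcal K_n}\sum_{j\in J_T}\Big(a_{j,k}\wedge\frac{k^d}n\Big).$$

Each summand is at most each of $k^d/n$, $a_{j,k}^{p/2}(k^d/n)^{1-p/2}$ and $a_{j,k}$. By $m\le Cr^{-d}$, Lemma 12 and the identity $d(1-p/2)=\delta p$, the inner sum is at most $C\psi(r/k)$.

If $\alpha\ne2\delta$, then $\ln\psi$ is concave and piecewise linear in $\ln h$, with nonzero slopes. Its dyadic values decay geometrically away from the maximum, so $\sum_k\psi(r/k)\le C\Phi_n(r)$. If $\alpha=2\delta$, use $|\mathcal K_n|\le C\ln n$.

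It remains to compare $\Psi_n$ with (2). Let $\psi_1,\psi_2$ be the first two entries of $\psi$, and let $\psi_3:=h^{2\sigma}\ge h^{2\mu}$ for $h\le1$. Note that $\psi_2=\psi_3^{p/2}(r^d\psi_1)^{1-p/2}$.

- If $\sigma\ge\delta$, then $\psi_1$ decreases and $\psi_2$ does not. They meet at $h_*=(nr^{2\delta})^{-1/(2\sigma+d)}$, where $\psi_3\ge\psi_1$.
- If $\sigma<\delta$, then $\psi_2$ decreases and $\psi_3$ increases. They meet at $h_*=(r^d/n)^{1/(2\sigma+d)}$, where $\psi_1\ge\psi_3$.

In both cases the common value is the second term of (2), which thus bounds $\Phi_n(r)$. If $\alpha\ge d/p$, then $\mu=\sigma$, and this value equals $\Phi_n(r)$ when $h_*\le r$. When $h_*>r$, it is at most $\psi_1(h_*)\le1/(nr^d)$. ∎

*Proof of Proposition 7.* Let $k$ be the smallest power of two with $k\ge rn^{1/(2\alpha+d)}$, and put $h:=r/k$. Then $k\ge\ell$, and $k\in\mathcal K_n$ for large $n$. We use the convolution of Eberts and Steinwart with $\varphi$ in place of a Gaussian:

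$$u:=\sum_{i=1}^s(-1)^{i+1}\binom si\varphi_{ih}*f,\qquad u-f=(-1)^{s+1}\int\varphi(t)\Delta^s_{ht}f\,dt .$$

Minkowski's inequality gives $\mathcal E_{A_T}(u)\le Ch^{2\alpha}$. Also $\|u\|_\infty\le C$, and $\|u\|^2_{H_{r\omega_k}}\le Cn^3$ by (9). Apply (12) with trivial subdivisions, resolution $k$ and $u_Q=u$. The resulting bound is $C(h^{2\alpha}+h^{-d}/n+\tau/n)$, which gives (5). ∎

*Proof of Theorem 8.* We use the adaptive subdivision of Birman and Solomyak (1967). Starting from $Q_j$, $j\in J_T$, split a cube whenever $\rho_Q>n^{-1/d}$ and $K_Q(f,\rho_Q)^2>1/n$. Give every leaf the resolution $k_0$.

By Lemma 12, at most $C\min\{\rho^{-d},\,n^{p/2}\rho^{\sigma p}\}$ cubes of radius $\rho$ are split. The two entries agree at $\rho=n^{-1/(2\alpha+d)}$. Summing two geometric series shows that there are at most $m+Cn^{d/(2\alpha+d)}$ leaves.

Each leaf with $K_Q(f,\rho_Q)^2\le1/n$ contributes at most $C/n$ to the bound of Theorem 4. The other leaves all belong to one generation, of radius at most $n^{-1/d}$. By Lemma 12, their squared $K$-functionals sum to at most $Cn^{-\alpha p/d}$. This is at most $Cn^{-2\alpha/(2\alpha+d)}$, because $p>2d/(2\alpha+d)$. ∎

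### 6.4 Proofs of the Lower Bounds

The classical lower bounds for linear estimators concern the expected risk of one smoother (Donoho and Johnstone, 1998). To allow arbitrary selection and clipping, we need a version with exponentially small failure probability.

We use a small ball inequality of Latała et al., as stated in Rudelson and Vershynin (2013, Corollary 2.4). For a matrix $A\ne0$, a vector $u$ and a vector $\varsigma$ of independent random signs,

$$\Pr\big(|A\varsigma-u|<\tfrac12\|A\|_{\rm HS}\big)\le2\exp\big(-c\|A\|_{\rm HS}^2/\|A\|^2\big),\tag{15}$$

where $c>0$ is an absolute constant.

Let $S$ divide $N$, and split $\{1,\dots,N\}$ into $S$ groups of equal size. A *random $S$-sparse vector* $\eta\in\{0,\pm1\}^N$ has exactly one nonzero entry in each group. All positions and signs are independent and uniform.

**Lemma 13.** *Let $\eta$ be a random $S$-sparse vector, and let $\varepsilon$ be independent of it and uniform on $\{\pm1/2\}^n$. Fix $a>0$, $V\in\mathbb R^{n\times N}$ with $\|V\|^2\le\bar n$, a set $I\subset\{1,\dots,N\}$ with $|I|\ge N/2$, $W\in\mathbb R^{I\times n}$ and $u\in\mathbb R^I$. Then $e:=W(aV\eta+\varepsilon)+u-a\eta_I$ satisfies*

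$$\Pr\big(|e|^2<c_1\min\{Sa^2,N/\bar n\}\big)\le3e^{-c_1S}$$

*for an absolute constant $c_1\in(0,1)$.*

*Proof.* Let $t:=1/(2\sqrt{\bar n})$, and let $\Pi$ be the spectral projection of $WW^\top$ for the eigenvalues at most $t^2$.

First suppose that $\operatorname{rank}\Pi\ge N/4$. Let $R_I$ be the restriction to $I$, and put $A:=\Pi(WV-R_I)$. Since $\|\Pi WV\|\le1/2$, we have $\|A\|\le3/2$, and $|A^\top z|\ge|z|/2$ on the range of $\Pi$. Hence $\|A\|^2_{\rm HS}\ge N/16$.

Let $A'$ consist of the columns of $A$ indexed by the support of $\eta$. Then $\|A'\|^2_{\rm HS}$ is a sum of $S$ independent variables in $[0,9/4]$, and its mean is at least $S/16$. By (6), it is at least $S/64$ with probability at least $1-e^{-cS}$. Now $\Pi e=aA\eta+\Pi(W\varepsilon+u)$. Condition on such a support and on $\varepsilon$. Then (15) gives $|e|^2\ge Sa^2/256$ with probability at least $1-2e^{-cS}$.

Otherwise, $W$ has $q>N/4$ singular values larger than $t$. By the singular value decomposition, there is a contraction $\Gamma$ with $\Gamma W=t\Pi'$, where $\Pi'$ is an orthogonal projection of rank $q$. Condition on $\eta$ and apply (15) to $\Gamma e$. This gives $|e|^2\ge t^2q/16\ge N/(256\bar n)$ with probability at least $1-2e^{-cN}$. ∎

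*Proof of Theorem 9(i).* For $h\le n^{-1/d}$ we have $\psi_1\ge1$ and $\psi_2=h^{\alpha p}(r^d/(nh^{2d}))^{1-p/2}\ge h^{\alpha p}$. So $\psi(h)=h^{2\mu}$ is increasing there. It therefore suffices to prove the lower bound $c(\ln n)^{-C}\psi(h)$ for each $h\in[n^{-1/d},r]$.

*Step 1: parameters.* Put $k:=\lceil r/h\rceil$, $v:=k^d/(nh^d)$ and $E:=h^{\alpha p-d}$. Define

$$a_0:=\min\{1,v^{1/2},E^{1/p}\},\qquad S_0:=\Big\lfloor\frac v{a_0^2}\wedge\frac E{a_0^p}\Big\rfloor,\qquad J:=m\wedge\Big\lfloor\frac E{S_0a_0^p}\Big\rfloor .$$

Then $S_0,J\ge1$, $S_0a_0^2\le v$ and $JS_0a_0^p\le E$. Also $S_0\le k^d$: if $a_0<1$ then $S_0=1$, and otherwise $S_0\le v\le k^d$. Considering $J=m$ and $J<m$ separately gives

$$JS_0a_0^2\ge\tfrac12\min\{mv,Ea_0^{2-p}\}=\tfrac12\min\{mv,\ Ev^{1-p/2},\ E^{2/p},\ E\}.$$

Since $m\ge(2r)^{-d}$, the four entries multiplied by $h^d$ are at least $2^{-d}\psi_1$, $\psi_2$, $h^{2\sigma}$ and $h^{\alpha p}$. Hence

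$$JS_0a_0^2h^d\ge2^{-d-1}\psi(h).\tag{16}$$

Finally, put

$$L:=\lceil2(b+1)\ell/c_1\rceil,\qquad S:=LS_0,\qquad a:=a_0L^{-\alpha-2/p}\le1/L,\qquad h':=\frac{c_0r}{kL}.$$

Note that $h'$ is of order $h/L$.

*Step 2: a random regression function.* Take $J$ cells. Each contains $(kL)^d$ disjoint cubes of side $h'$. Keep $N$ of them, where $N$ is the largest multiple of $S$ not exceeding $(kL)^d$. Then $N\ge(kL)^d/2$, and $JN\le(h')^{-d}\le n^2$ for large $n$.

Fix $\chi\in C_c^\infty((0,1)^d)$ with $0\le\chi\le1$ and $\chi=1$ on $U:=[1/3,2/3]^d$. Let $\chi_\iota$ be its rescaled copy on the $\iota$-th cube. On each of the $J$ cells put $f:=a\sum_\iota\eta_\iota\chi_\iota$, using independent random $S$-sparse vectors. Elsewhere put $f:=0$. Let $y=f(x)\pm1/2$ with a fair sign.

We have $|\Delta_t^sf|\le Ca(1\wedge|t|/h')^s$, and this function is supported on a set of measure at most $(s+1)JS(h')^d$. By (4),

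$$\|f\|^p_{B^\alpha_{p,\infty}}\le Ca^pJS(h')^{d-\alpha p}\le CL^{-1-\alpha p}(h'/h)^{d-\alpha p}\le C/L .$$

So all these distributions belong to $\mathcal P$ for large $n$.

*Step 3: the inputs.* By (6) and a union bound, with probability at least $1/2$ each small cube contains at most $2nh^d+3\ell\le\bar n:=5nh^d\ell$ inputs. Fix such inputs. For each of the $J$ cells, the matrix $V:=(\chi_\iota(x_i))_{i,\iota}$ has columns with disjoint supports, so $\|V\|^2\le\bar n$. Moreover,

$$N/\bar n\ge v/10\ge Sa^2/10.$$

*Step 4: selection and clipping.* Fix one of the $J$ cells, the function $f$ on the other cells, and $z\in U$. For a given smoother, let $e_\iota$ be its error at the point with relative position $z$ in the $\iota$-th cube. Since $|f|\le1/2$, the clipped smoother has squared error at least $e_\iota^2\wedge\frac14$ there.

Put $t:=c_1Sa^2/10$, and suppose that $\sum_\iota(e_\iota^2\wedge\frac14)<t$. Then $I:=\{\iota:|e_\iota|\le1/2\}$ omits at most $4t\le S/L^2$ indices, and $|e_I|^2<t$. For large $n$, the number of sets omitting so few indices is at most $(N+1)^{S/L^2}\le e^{c_1S/2}$. Lemma 13 applies to each of them.

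A union bound over these sets and over the smoothers shows that, with probability at least $1-3n^be^{-c_1S/2}\ge1/2$, *every* smoother satisfies $\sum_\iota(e_\iota^2\wedge\frac14)\ge t$. For the selected smoother, this sum thus has expectation at least $t/2$.

Integrate over $z\in U$, sum over the $J$ cells, and average over the inputs. The expected risk, averaged over $f$, is at least

$$\tfrac14\,3^{-d}J(h')^dt\ge c(\ln n)^{-C}JS_0a_0^2h^d .$$

Now apply (16). ∎

*Proof of Theorem 9(ii).* Let $y\in\{\pm1\}$ have constant mean $\vartheta$ or $-\vartheta$, where $\vartheta^2=c/(nr^d)\le c$. For small $c$, both distributions lie in $\mathcal P$.

The two laws of the data visible in $A_j$ have Kullback–Leibler divergence at most $4n(2r)^d\vartheta^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Since $(g-\vartheta)^2+(g+\vartheta)^2\ge2\vartheta^2$, the two expected risks on $A_j$ add up to at least $\vartheta^2\mathrm P_X(A_j)$. Summing over $j$ proves the claim. ∎

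*Proof of Corollary 10.* Put $h_n:=n^{-1/(2\alpha+d)}$ and write $r=h_n^{1+u}$. Then $1/(nr^d)=h_n^{2\alpha-du}$. For $t\ge u$,

$$\Phi_n(r)\ge\psi(h_n^{1+t})=h_n^{2\alpha}\min\Big\{h_n^{-dt},\ h_n^{p(t(\alpha-2\delta)+u\delta)},\ h_n^{2\mu(1+t)-2\alpha}\Big\}.$$

Since $p<2$, we have $\delta>0$ and $\mu<\alpha$. If $u\le-(2\alpha+d)\epsilon$, a small fixed $t>0$ makes all three exponents negative and bounded away from zero.

If $\alpha<2\delta$, fix a small $t>0$ and then a sufficiently small $u_0\in(0,t)$. The three exponents are again negative and bounded away from zero for all $u\le u_0$. For $u>u_0$ we have $1/(nr^d)\ge h_n^{2\alpha-du_0}$.

In every case, $\Psi_n(r)$ exceeds $h_n^{2\alpha}$ by a fixed power of $n$. Theorem 9 completes the proof. ∎

## References

I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, and N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. arXiv:2304.09167, 2023.

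N. Akakpo. Adaptation to anisotropy and inhomogeneity via dyadic piecewise polynomial selection. *Math. Methods Statist.*, 21, 2012.

A. Ambroladze, E. Parrado-Hernández, and J. Shawe-Taylor. Tighter PAC-Bayes bounds. *NIPS*, 2006.

J.-Y. Audibert and O. Catoni. Robust linear least squares regression. *Ann. Statist.*, 39, 2011.

M. Birman and M. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.*, 73, 1967.

I. Blaschzyk and I. Steinwart. Improved classification rates for localized SVMs. *J. Mach. Learn. Res.*, 23(165), 2022.

D. Donoho. CART and best-ortho-basis: a connection. *Ann. Statist.*, 25, 1997.

D. Donoho and I. Johnstone. Minimax estimation via wavelet shrinkage. *Ann. Statist.*, 26, 1998.

T. Driscoll and B. Fornberg. Interpolation in the limit of increasingly flat radial basis functions. *Comput. Math. Appl.*, 43, 2002.

M. Eberts and I. Steinwart. Optimal learning rates for localized SVMs. arXiv:1507.06615, 2015. Journal version: M. Meister and I. Steinwart, *J. Mach. Learn. Res.*, 17(194), 2016.

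P. Hall, G. Kerkyacharian, and D. Picard. Block threshold rules for curve estimation using kernel and wavelet methods. *Ann. Statist.*, 26, 1998.

T. Hamm and I. Steinwart. Intrinsic dimension adaptive partitioning for kernel methods. arXiv:2107.07750, 2021.

D. Hsu, S. Kakade, and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.*, 17, 2012.

O. Lepski, E. Mammen, and V. Spokoiny. Optimal spatial adaptation to inhomogeneous smoothness. *Ann. Statist.*, 25, 1997.

H. Lin and M. Reimherr. Misspecified spectral algorithms with fixed-bandwidth Gaussian kernels are minimax optimal. arXiv:2501.10870, 2025.

P. Massart. *Concentration Inequalities and Model Selection*. Springer, 2007.

J. Mourtada, T. Vaškevičius, and N. Zhivotovskiy. Distribution-free robust linear regression. arXiv:2102.12919, 2021.

N. Mücke. Reducing training time by efficient localized kernel regression. *AISTATS*, 2019.

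R. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields*, 166, 2016.

M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.*, 18, 2013.

I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.

C. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 10, 1982.

B. Szabó, A. Hadji, and A. van der Vaart. Adaptation using spatially distributed Gaussian processes. arXiv:2312.14130, 2023.

H. Triebel. *Theory of Function Spaces*. Birkhäuser, 1983.

H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.
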